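# The Exact Rate of Asymptotic Normality of the Cross-Validated Frequency Polygon for Exponentially Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Yang, Xing and Li bounded the rate of asymptotic normality of the frequency polygon at the optimal bin width $b_{opt}=C\hat{\mathbf n}^{-1/5}$, which depends on the unknown density. We find the exact rate when this width is estimated by least squares cross-validation. The candidate widths are $1/m$, for integers $m$ within a factor $\log\hat{\mathbf n}$ of $\hat{\mathbf n}^{1/5}$. The field is exponentially mixing, with a compactly supported $C^3$ density $f$ and uniformly Lipschitz bivariate densities. The estimator is standardized by its mean and asymptotic variance at the selected width. At every non-integer $x$ with $f(x)>0$, its Kolmogorov distance from the normal law is asymptotic to an explicit positive constant times $\hat{\mathbf n}^{-1/10}(\log\hat{\mathbf n})^{1/2}$. Thus, for the cross-validated width, the exponent $1/10$ cannot be improved in any lattice dimension, even for independent data.

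**Keywords:** Frequency Polygon, Cross-Validation, Berry-Esseen Lower Bound, Mixing Random Field

## 1. Introduction

Let $\{X_{\mathbf i}:\mathbf i\in Z^N\}$ be a strictly stationary real random field with marginal density $f$. It is observed on the rectangle $\mathbf 1\preceq\mathbf i\preceq\mathbf n$, which contains $\hat{\mathbf n}=n_1\cdots n_N$ sites. All limits are taken as $\hat{\mathbf n}\to\infty$. Write $\mathcal B(S)$ for the $\sigma$-field generated by the variables indexed by $S$, and $\alpha$ for the strong mixing coefficient. Dependence is measured by

$$\alpha(\mathcal B(S),\mathcal B(S'))\le Ch(\mathrm{Card}(S),\mathrm{Card}(S'))\,\varphi(\mathrm{dist}(S,S')).\tag{1}$$

The usual choices are $h\equiv1$, $h(k,l)=\min\{k,l\}$ and $h(k,l)=(k+l+1)^{\tilde k}$.

Scott [1] developed the mean square theory of the frequency polygon. Its asymptotic normality for random fields was proved by Carbon *et al.* [2] and El Machkouri [3]. Yang *et al.* [4] then obtained Berry-Esseen bounds. For $h\equiv1$ and exponentially decreasing $\varphi$, their Corollary 1 states the rate

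$$O\big(\hat{\mathbf n}^{-2/(5(1+3N))}\big)\quad\text{at}\quad b_{opt}=2\Big(\frac{15}{49R_2(f)}\Big)^{1/5}\hat{\mathbf n}^{-1/5},\qquad R_2(f)=\int(f'')^2.\tag{2}$$

The exponent is largest for $N=1$, where it equals $1/10$.

To use (2) one must estimate $b_{opt}$. A standard method is the least squares cross-validation of Rudemo [5] and Bowman [6]. It was studied for histograms by Stone [7], for frequency polygons and kernels by Scott and Terrell [8], and for kernels under mixing by Hart and Vieu [9]. Hall and Marron [10] and Maillard [11] analyzed the criterion near its minimum, for smooth kernels and trigonometric series respectively. The work closest to our question is that of Hall and Kang [12], on the effect of plug-in bandwidths on the distribution of smooth kernel estimators. Sharp normal approximations for dependent sums, such as [13] [14], do not apply here, because the summands are selected by the data. We know of no earlier rate of asymptotic normality for the cross-validated frequency polygon.

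Our purpose is to find how far (2) can be improved once $b_{opt}$ is estimated in this way. Under the assumptions of Section 2, we compute the leading term of the approximation error. At non-integer points with $f(x)>0$ it has exact order $\hat{\mathbf n}^{-1/10}(\log\hat{\mathbf n})^{1/2}$. So the bound (2) does not extend to the cross-validated width when $N=1$. When $N\ge2$ it extends, and it can be improved to this order and no further.

The cause lies in the bin edges. A very small change of width moves the edges by a sizeable fraction of a bin. Cross-validation therefore chooses among about $\hat{\mathbf n}^{3/20}$ weakly correlated grids, and it favors grids that fit the noise. This inflates the variance of the estimator.

Section 2 states the results. Section 3 establishes six lemmas, and Section 4 proves the results. The letters $c$ and $C$ stand for positive constants independent of $\mathbf n$.

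## 2. Main Results

The frequency polygon with bins $[(k-1)/m,k/m)$, $k\in Z$, is

$$f_{\mathbf n,m}(x)=\frac m{\hat{\mathbf n}}\sum_{\mathbf 1\preceq\mathbf i\preceq\mathbf n}K(mx,mX_{\mathbf i}),\qquad K(s,t)=\big(1-|s-\lfloor t\rfloor-\tfrac12|\big)_+ .$$

Let $d(s)$ be the distance from $s$ to the nearest integer, and put $v(s)=\frac12+2d(s)^2$. The statistic of [4], for the width $1/m$, is

$$S_m(x)=\Big(\frac{\hat{\mathbf n}}m\Big)^{1/2}\,\frac{f_{\mathbf n,m}(x)-\bar f_m(x)}{(v(mx)f(x))^{1/2}},\qquad\bar f_m(x)=Ef_{\mathbf n,m}(x).$$

Let $f^{(-\mathbf i)}_{\mathbf n,m}$ be the polygon built from the $\hat{\mathbf n}-1$ observations other than $X_{\mathbf i}$. Let $\hat m$ be the smallest minimizer of

$$CV(m)=\int f_{\mathbf n,m}^2-\frac2{\hat{\mathbf n}}\sum_{\mathbf i}f^{(-\mathbf i)}_{\mathbf n,m}(X_{\mathbf i})$$

over $\mathcal M=\{m\in Z:\hat{\mathbf n}^{1/5}/\log\hat{\mathbf n}\le m\le\hat{\mathbf n}^{1/5}\log\hat{\mathbf n}\}$. We study $S_{\hat m}(x)$. Its centering $\bar f_{\hat m}(x)$ is computed for nonrandom $m$ and then evaluated at $\hat m$.

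**Assumption (B1)** The density $f$ has compact support and three continuous derivatives on $R$.

**Assumption (B2)** For each $\mathbf i\ne\mathbf 0$, the pair $(X_{\mathbf 0},X_{\mathbf i})$ has a density on $R^2$ that is Lipschitz, with a constant independent of $\mathbf i$.

**Assumption (B3)** Condition (1) holds with $h(k,l)\le(k+l+1)^{\tilde k}$ for some $\tilde k\ge1$, and with $\varphi(u)=O(e^{-cu})$.

Assumption (B3) covers all three choices of $h$. Independent fields whose density satisfies (B1) meet all three assumptions, and so do their nonzero finite moving averages. Indeed, each of two distinct values of such an average contains an innovation absent from the other, which gives (B2). These examples also satisfy Assumptions (A1) and (A2) of [4].

Define

$$\tau^2=\frac{233}{1080}\int f^2+\frac8{147}\,\frac{\int f(f'')^2}{R_2(f)},\qquad\varrho(s)=\frac{d(s)}{12}\big(1+8d(s)-12d(s)^2\big),$$

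$$\Psi(x)=\lim_{p\to\infty}\Big(\frac1p\sum_{j=1}^p\varrho(jx)\Big)\Big(\frac1p\sum_{j=1}^p\Big[5-\frac2{v(jx)}\Big]\Big),$$

$$\lambda_{\mathbf n}(x)=\frac{f(x)\Psi(x)}{\tau}\Big(\frac3{10}\,b_{opt}\log\hat{\mathbf n}\Big)^{1/2}.$$

The limit exists by periodicity for rational $x$, and by Weyl's theorem for irrational $x$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Let (B1)-(B3) hold and fix $x$ with $f(x)>0$. Then, uniformly in $u\in R$,*

$$P(S_{\hat m}(x)<u)=\Phi(u)-\lambda_{\mathbf n}(x)\,u\,\Phi'(u)+o\big(\hat{\mathbf n}^{-1/10}(\log\hat{\mathbf n})^{1/2}\big).\tag{3}$$

**Corollary 1.** *If in addition $x$ is not an integer, then $\Psi(x)>0$ and*

$$\sup_{u\in R}|P(S_{\hat m}(x)<u)-\Phi(u)|\sim\frac{\lambda_{\mathbf n}(x)}{\sqrt{2\pi e}}\asymp\hat{\mathbf n}^{-1/10}(\log\hat{\mathbf n})^{1/2}.$$

*For every irrational $x$, $\Psi(x)=13(5-\pi)/288$.*

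**Corollary 2.** *Under the conditions of Corollary 1, for each fixed $z>0$ the interval*

$$f_{\mathbf n,\hat m}(x)\pm z\big(v(\hat mx)f_{\mathbf n,\hat m}(x)\,\hat m/\hat{\mathbf n}\big)^{1/2}$$

*covers $\bar f_{\hat m}(x)$ with probability $2\Phi(z)-1-(2+o(1))\lambda_{\mathbf n}(x)z\Phi'(z)$.*

**Remark 1.** The leading term depends neither on $N$ nor on the joint laws, so no stronger mixing condition can remove it. It is the price of selection. For independent data and a deterministic $m\asymp\hat{\mathbf n}^{1/5}$, the classical Berry-Esseen theorem gives $O(\hat{\mathbf n}^{-1/5})$. Theorem 1 does not contradict [4], where the width is deterministic.

**Remark 2.** An integer $x$ is a bin edge for every candidate, and there $\Psi(x)=0$. Widths $\Delta/m$ with fixed $\Delta>0$ are covered by rescaling the data. We do not treat minimization over a continuum of widths.

## 3. Lemmas

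Assume (B1)-(B3) from now on. Write $n=\hat{\mathbf n}$ and

$$m_0=1/b_{opt},\qquad\epsilon=b_{opt}^{1/2}\asymp n^{-1/10},\qquad\delta=\epsilon^{1/2}\log^3n,$$

$$\mathcal W=\{m\in Z:|m/m_0-1|\le\delta\},\qquad a=(0.3\log n)^{1/2}.$$

Then $|\mathcal W|=n^{3/20+o(1)}$, so $a\sim(2\log|\mathcal W|)^{1/2}$.

A quantity is *negligible* if it is $O(n^{-D})$ for every $D$, and an event is negligible if its probability is. We write $U\prec V$, or $U=O_\prec(V)$, if for every $\eta>0$ the event $|U|>n^\eta V$ is negligible, uniformly in all parameters. Our indices take polynomially many values, and our variables have moments of polynomial size. Hence we may maximize such bounds over indices and ignore negligible events in expectations.

Let $F$ be the marginal law, $F_n$ the empirical measure, and $\nu_n=\sqrt n(F_n-F)$. Let $I_0$ be a compact interval containing the support of $f$. For a kernel $A$ put $A[\nu,\nu']=\iint A\,d\nu\,d\nu'$. For a finite vector $y$ put

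$$s_m^\gamma(y)=e^{\gamma y_m}\Big/\sum_ke^{\gamma y_k}.$$

Smoothing a maximum by these weights and then interpolating is the method of Chatterjee [15] and Chernozhukov *et al.* [16]. Koike [17] applied it to Wiener functionals.

### 3.1. Reduction to a Gaussian model

**Lemma 1.** *For bounded $g$, $\nu_n(g)\prec\|g\|_2+n^{-1/2}\|g\|_\infty$. Moreover,*

$$\mathrm{Cov}(\nu_n(g),\nu_n(h))=\int ghf+\iint g(y)h(z)c_n(y,z)\,dy\,dz,\tag{4}$$

*where $c_n$ vanishes off $I_0^2$ and is bounded and $\frac12$-Hölder, uniformly in $n$.*

**Proof.** Let $L=\lceil\log^2n\rceil$. By (B3), two sets of sample sites at distance at least $L$ have a negligible mixing coefficient. Split the sites into the $L^N$ residue classes modulo $L$. Within a class, apply $|\mathrm{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$ repeatedly. It shows that each fixed moment of the centered sum, for $\|g\|_\infty=1$, differs negligibly from its value under independence. Rosenthal's and Markov's inequalities give the first claim.

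Let $p_{\mathbf i}$ be the density of $(X_{\mathbf 0},X_{\mathbf i})$ minus $f\otimes f$. Then (4) holds with $c_n=n^{-1}\sum_{\mathbf i\ne\mathbf j}p_{\mathbf j-\mathbf i}-f\otimes f$. The $p_{\mathbf i}$ are uniformly Lipschitz, and their integrals over squares are $O(\varphi(\|\mathbf i\|))$. Hence $\|p_{\mathbf i}\|_\infty\le C\varphi(\|\mathbf i\|)^{1/3}$, and the $\frac12$-Hölder seminorm is at most $C\varphi(\|\mathbf i\|)^{1/6}$. Both bounds are summable. ∎

Put $A(s,t)=K(s,t)+K(t,s)-\int K(r,s)K(r,t)\,dr$. For integers $i,j$ and $p,q\in[-\frac12,\frac12)$,

$$A(i+\tfrac12+p,\;i+j+\tfrac12+q)=\begin{cases}\frac43-|p|-|q|,&j=0,\\ p_++q_--\frac16,&j=1,\\ p_-+q_+-\frac16,&j=-1,\\0,&|j|\ge2.\end{cases}\tag{5}$$

Let $K_m$ and $A_m$ denote the kernels $mK(my,mz)$ and $mA(my,mz)$, and also the corresponding operators on $L^2(R)$. Then $A_m=I-(I-K_m)^*(I-K_m)$. Let $B(s)=t^2-t+\frac16$, where $t$ is the fractional part of $s-\frac12$. Over a period, $B$ has mean $0$ and mean square $1/180$.

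**Lemma 2.** *There is a random variable $C_n$ such that, for all $m\in\mathcal M$,*

$$-\frac{\epsilon n}\tau CV(m)=C_n+U_m(\nu_n)+O_\prec(\epsilon^4),\qquad U_m(\nu)=-\frac{\epsilon n}\tau M_m+\nu(g_m^0)+\frac\epsilon\tau A_m[\nu,\nu].$$

*Here $M_m$ and $g_m^0$ are nonrandom, and*

$$M_m=\frac{49R_2(f)}{2880m^4}+\frac{3m}{2n}+O(m^{-5}+n^{-1}),\qquad g_m^0(y)=-\frac{\epsilon\sqrt n}{\tau m^2}\big\{f''(y)B(my)+O(m^{-1})\big\}.$$

**Proof.** By the definition of $CV$,

$$-CV(m)=A_m[F_n,F_n]-\frac{2m}{n-1}\int K(my,my)\,dF_n(y)+\frac2{n-1}\int f_{\mathbf n,m}\,dF_n.$$

We have $\int_0^1K(s,s)\,ds=\frac34$. By Lemma 1, the last two terms therefore add up to a nonrandom number $-3m/(2n)+O(1/n)$, plus $O_\prec(mn^{-3/2})$.

With $e_m=f-K_mf$ and $r_m=(I-K_m)^*e_m$,

$$A_m[F_n,F_n]=\|f\|_2^2+2n^{-1/2}\nu_n(f)-\|e_m\|_2^2-2n^{-1/2}\nu_n(r_m)+n^{-1}A_m[\nu_n,\nu_n].$$

The first two terms do not depend on $m$. Taylor's formula gives

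$$e_m(y)=-m^{-2}f''(y)\{\tfrac18-\tfrac12B(my)\}+O(m^{-3}).$$

For each $t$, integrating a 1-periodic function against $K(\cdot,t)$ gives its mean. Hence $r_m(y)=\frac12m^{-2}f''(y)B(my)+O(m^{-3})$. Take $g_m^0=-2\epsilon\sqrt n\,r_m/\tau$ and note that $\frac1{64}+\frac1{720}=\frac{49}{2880}$. ∎

We now restrict all functions and kernels to $I_0$ and work in $H=L^2(I_0)$. Let $\Sigma$ be the covariance operator in (4). Let $\xi$ be an isonormal Gaussian process on $H$, independent of the sample, and set $\nu(g)=\xi(\Sigma^{1/2}g)$. Then $\nu$ and $\nu_n$ have the same covariance.

Write $I_2(Q)$ for the double Wiener-Itô integral of a symmetric Hilbert-Schmidt operator $Q$. Write $\nabla$ for the Malliavin derivative and $\partial_h=\langle h,\nabla\cdot\rangle$. Thus $\nabla(\xi(g)+I_2(Q))=g+2Q\xi$, where $\langle Q\xi,h\rangle=\xi(Qh)$.

We use the following standard facts [18]. For square integrable $G,J$ with square integrable derivatives,

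$$E[\xi(h)G]=E\,\partial_hG,\qquad E[I_2(Q)G]=E\langle Q\xi,\nabla G\rangle,\tag{6}$$

$$\mathrm{Cov}(G,J)=\int_0^1E\big\langle\nabla G(\xi),\nabla J(t\xi+\sqrt{1-t^2}\,\xi')\big\rangle\,dt,\tag{7}$$

where $\xi'$ is an independent copy of $\xi$. Diagonalizing $Q$ shows that $V=\xi(g)+I_2(Q)$ satisfies

$$\log Ee^{tV}\le\frac{t^2\,\mathrm{Var}\,V}{2(1-2|t|\|Q\|_{op})}\qquad\text{if }2|t|\|Q\|_{op}<1.\tag{8}$$

In particular $P(|V|>t\|V\|_2)\le Ce^{-ct}$.

Define $\bar A(t)=\int_0^1A(s,s+t)\,ds$ and

$$Q_m^0(y,z)=\frac\epsilon\tau\big\{A_m(y,z)-m_0\bar A(m_0(z-y))\big\},\qquad w_m^0(y)=\Big(\frac m{v(mx)f(x)}\Big)^{1/2}K(mx,my),$$

$$g_m=\Sigma^{1/2}g_m^0,\qquad Q_m=\Sigma^{1/2}Q_m^0\Sigma^{1/2},\qquad w_m=\Sigma^{1/2}w_m^0\big/\|\Sigma^{1/2}w_m^0\|.$$

Then $S_m(x)=\nu_n(w_m^0)$. Since $\int K(s,t)^2dt=v(s)$, (4) gives

$$\nu(w_m^0)=(1+O(\epsilon^2))\,\xi(w_m),\qquad m\in\mathcal W.\tag{9}$$

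By (4) and (5), $EA_m[\nu,\nu]=5m/6+O(1)$. So, up to a random term common to all $m$, the variable $U_m(\nu)$ equals

$$Y_m=\mu_m+\xi(g_m)+I_2(Q_m),\qquad\mu_m=-\frac1{\tau\epsilon}\Big(\frac{2m}{3m_0}+\frac{m_0^4}{6m^4}-\frac56\Big)+O(\epsilon\log^5n).$$

This formula for $\mu_m$ has four consequences:

- $\max_m\mu_m\le o(1)$;
- $\mu_m=O(1)$ when $|m/m_0-1|\le\epsilon^{1/2}$;
- $\mu_{m+1}-\mu_m\prec\epsilon$ on $\mathcal W$;
- $\mu_m\le-c\log^6n$ on $\mathcal M\setminus\mathcal W$.

Also $\|Y_m-\mu_m\|_2=O(\log^2n)$ on $\mathcal M$. Hence, outside a negligible event,

$$\max_{m\in\mathcal M\setminus\mathcal W}Y_m\le\max_{m\in\mathcal W}Y_m-1.\tag{10}$$

**Lemma 3.** *Let $\gamma_1=\epsilon^{-5/4}$ and $s_m(\cdot)=s_m^{\gamma_1}\big((U_k(\cdot))_{k\in\mathcal M}\big)$. Let $\theta$ be smooth with $\|\theta^{(j)}\|_\infty\le C\epsilon^{-j}$ for $0\le j\le3$. If*

$$G(\nu)=\sum_{m\in\mathcal W}s_m(\nu)\,\theta(\nu(w_m^0))\qquad\text{or}\qquad G(\nu)=\sum_{m\in\mathcal M}s_m(\nu)^2,$$

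*then $EG(\nu_n)=EG(\nu)+O(\epsilon)$.*

**Proof.** We use interpolation with deletion of neighborhoods, as in Röllin [19]. The function $G$ depends smoothly on polynomially many linear statistics. Put $\zeta_{\mathbf i}=n^{-1/2}(\delta_{X_{\mathbf i}}-F)$, and let primes refer to an independent copy of the sample. For $\nu^t=\sqrt t\,\nu_n+\sqrt{1-t}\,\nu$, Gaussian integration by parts gives

$$\frac d{dt}EG(\nu^t)=\frac1{2\sqrt t}\sum_{\mathbf i}E\,DG(\nu^t)[\zeta_{\mathbf i}]-\frac12\sum_{\mathbf i,\mathbf j}E\,D^2G(\nu^t)[\zeta'_{\mathbf i},\zeta'_{\mathbf j}].\tag{11}$$

We first bound $D^3G$ at any point obtained from $\nu^t$ by shrinking or deleting $O(L^N)$ summands. By Lemma 1, the integrals of the bin indicators and of the functions $K(m\,\cdot,t)$ against such a point are $O_\prec(m^{-1/2})$. So, in directions of the form $\zeta_{\mathbf i}$ or $\zeta'_{\mathbf i}$,

$$DU_m\prec\epsilon^5,\qquad D^2U_m\prec\epsilon^9,\qquad D^3U_m=0.$$

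For $m\in\mathcal W$ we also have $|\zeta_{\mathbf i}(w_m^0)|\le C\epsilon^4(1_O(X_{\mathbf i})+\epsilon^2)$, where $O$ is an interval about $x$ of length $O(\epsilon^2)$. The $j$th derivative of $y\mapsto s_m^\gamma(y)$, in directions of unit maximum norm, is at most $C\gamma^js_m^\gamma(y)$ in absolute value. Hence, outside a negligible event,

$$|D^3G[\zeta_{\mathbf i},\zeta_{\mathbf j},\zeta_{\mathbf k}]|\le C\omega_{\mathbf i}\omega_{\mathbf j}\omega_{\mathbf k},\qquad\omega_{\mathbf i}=\epsilon^31_O(X_{\mathbf i})+\epsilon^{3.7}.$$

The same bound holds with primes on any of the factors. We have $E\omega_{\mathbf i}^3=O(\epsilon^{11})$. Every other such triple product has mean $O(\epsilon^{11.1})$, because the pair densities are bounded.

Obtain $\nu^{t,1}$ and $\nu^{t,2}$ from $\nu^t$ by deleting the summands within distance $L$ and $2L$ of $\mathbf i$, respectively. Then

$$DG(\nu^t)[\zeta_{\mathbf i}]=DG(\nu^{t,1})[\zeta_{\mathbf i}]+\sqrt t\sum_{\|\mathbf j-\mathbf i\|\le L}D^2G(\nu^{t,2})[\zeta_{\mathbf i},\zeta_{\mathbf j}]+O\Big(\sqrt t\sum_{\mathbf j,\mathbf k}\omega_{\mathbf i}\omega_{\mathbf j}\omega_{\mathbf k}\Big),$$

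where $\mathbf j,\mathbf k$ in the remainder lie within $2L$ of $\mathbf i$.

By mixing, the first term has negligible mean. In the second, replacing $(\zeta_{\mathbf i},\zeta_{\mathbf j})$ by $(\zeta'_{\mathbf i},\zeta'_{\mathbf j})$ changes the mean negligibly. Restoring $\nu^t$ in place of $\nu^{t,2}$ then costs $O(\sum_{\mathbf k}\omega'_{\mathbf i}\omega'_{\mathbf j}\omega_{\mathbf k})$. The resulting terms cancel the terms with $\|\mathbf j-\mathbf i\|\le L$ in the last sum of (11), and its other terms are negligible. Integration over $t$ gives the bound $Cn(\epsilon^{11}+L^{2N}\epsilon^{11.1})=O(\epsilon)$. ∎

### 3.2. The Gaussian model

From here on, $Y=(Y_m)_{m\in\mathcal W}$ and all indices $m,k,l$ lie in $\mathcal W$.

**Lemma 4.** *Uniformly in the indices, for large $n$:*

(a) *$\|g_m\|+\|Q_m\|_{HS}=O(1)$ and $\|Q_m\|_{op}=O(\epsilon)$;*

(b) *$\kappa_{mk}:=\langle g_m,g_m-g_k\rangle\ge c$ for $m\ne k$;*

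(c) *$\mathrm{Var}\,Y_m=1+O(n^{-c})$, and $\mathrm{Cov}(Y_m,Y_k)=O(|m-k|^{-1}+n^{-c})$ for $m\neq k$;*

(d) *$\langle g_l,w_m\rangle=o(\epsilon)$ and $\langle g_l,Q_kw_m\rangle=O(\epsilon^2)$;*

(e) *$\langle(Q_m-Q_k)w_m,w_m\rangle=\epsilon\tau^{-1}f(x)\,\varrho((k-m)x)\,\{5-2/v(mx)\}+o(\epsilon)$.*

**Proof.** The kernel $Q_m^0$ is $O(\epsilon m_0)$ and vanishes for $|y-z|>C/m_0$. So it has norm $O(\epsilon)$ on $L^1$ and on $L^2$, and (a) follows. Further,

$$g_m^0(y)=-\tau^{-1}c_f^{1/2}f''(y)B(my)+O(\delta),\qquad c_f=nb_{opt}^5=\frac{480}{49R_2(f)}.\tag{12}$$

Since $\|\Sigma g_l^0\|_\infty=O(1)$ and $\|\Sigma w_m^0\|_1=O(\epsilon)$, the second bound in (d) holds.

Let $\mathsf C$ be the operator with kernel $c_n$. By (12) and the Hölder property, $\|\mathsf Cg_m^0\|_\infty=O(n^{-c})$. Also $\|\mathsf Cw_m^0\|_\infty=O(\epsilon)$ and $\|Q_m^0\mathsf C\|_{HS}=O(\epsilon)$. Replacing $\Sigma$ by multiplication by $f$ therefore changes the quantities in (b) and (c) by $O(n^{-c})$, and those in (d) and (e) by $o(\epsilon)$. We make this replacement.

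*Parts (b) and (c).* Let $T(s,s')$ be bounded, 1-periodic in each variable, and uniformly Lipschitz in $s'$ between consecutive integers. Put $\bar T(t)=\int_0^1T(s,s+t)\,ds$. On a bin of width $1/m$, the quantity $(k-m)y$ varies by $O(\delta)$. Hence, for compactly supported Lipschitz $\omega$,

$$\int\omega(y)T(my,ky)\,dy=\int\omega(y)\bar T((k-m)y)\,dy+O(\delta).\tag{13}$$

If $\bar T$ has mean zero and $k\neq m$, the integral on the right is $O(|k-m|^{-1})$.

Apply (13) with $T_1(s,s')=B(s)B(s')$ and $\omega=f(f'')^2$. It gives

$$\kappa_{mk}=\frac{c_f}{\tau^2}\int f(f'')^2\{\bar T_1(0)-\bar T_1((k-m)y)\}\,dy+O(n^{-c}).$$

The braces are positive unless $(k-m)y$ is an integer. Also $\int f(f'')^2>0$, since $f$ cannot be affine on a component of $\{f>0\}$. The integral is thus positive for each $k-m\ne0$, and it has a positive limit as $|k-m|\to\infty$. This proves (b).

Next put $A^\circ(s,t)=A(s,s+t)-\bar A(t)$ and $T_2(s,s')=\int A^\circ(s,t)A^\circ(s',t)\,dt$. The function $A(s,s+\cdot)$ has uniformly bounded variation and support. So the substitution $z=y+t/m_0$ gives

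$$\iint Q_m^0Q_k^0\,f(y)f(z)\,dy\,dz=\tau^{-2}\int f(y)^2T_2(my,ky)\,dy+O(\delta).$$

Both $\bar T_1$ and $\bar T_2$ have mean zero, and $\mathrm{Cov}(Y_m,Y_k)=\langle g_m,g_k\rangle+2\,\mathrm{tr}(Q_mQ_k)$. The covariance bound now follows from (13).

For the variance, (5) gives $\int_0^1\!\int A(s,t)^2\,dt\,ds=\frac{53}{72}+\frac{17}{144}=\frac{41}{48}$. It also shows that the even function $\bar A$ equals

$$\tfrac56+\tfrac t2-2t^2,\qquad(\tfrac32-t)^2-\tfrac23+\tfrac t2,\qquad(\tfrac32-t)^2-\tfrac{2-t}6,\qquad-\tfrac{2-t}6$$

on the four successive intervals of length $\frac12$ in $[0,2]$, and vanishes beyond. Thus $\int\bar A^2=\frac{403}{540}$ and $\bar T_2(0)=\frac{41}{48}-\frac{403}{540}=\frac{233}{2160}$. By the definition of $\tau$,

$$\frac{c_f}{180}\int f(f'')^2+2\bar T_2(0)\int f^2=\tau^2.$$

This proves (c).

*Parts (d) and (e).* The function $w_m^0$ is constant, of size $O(1/\epsilon)$, on each of two bins, and vanishes elsewhere. The integral of $B(l\,\cdot)$ over either bin is $O(\delta\epsilon^2)$. With (12), this gives the first bound in (d).

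Let $E_j=[j+t,j+1+t)$. For $0\le t\le\frac12$, integration of (5) gives

$$\iint_{E_0\times E_0}A=\tfrac56-\tfrac t4-2t^2+3t^3=\tfrac56-3\varrho(t),$$

$$\iint_{E_0\times E_1}A=\tfrac1{12}+\tfrac t6+\tfrac43t^2-2t^3=\tfrac1{12}+2\varrho(t).$$

By reflection and periodicity, the expressions in $\varrho$ hold for all $t$.

The two values of $K(mx,\cdot)$ have sum $1$ and sum of squares $v=v(mx)$. On the support of $w_m^0$ we have $ky=my+t+O(\delta)$, where $t=(k-m)x$. Therefore

$$A_k[w_m^0F,w_m^0F]=\frac{f(x)}v\Big\{v\big(\tfrac56-3\varrho(t)\big)+(1-v)\big(\tfrac1{12}+2\varrho(t)\big)\Big\}+o(1).$$

Subtracting this from its value at $k=m$ proves (e). ∎

Let $Z=(Z_m)$ be a vector of independent standard normal variables, independent of $\xi$. The next lemma is a version of Berman's comparison argument [20].

**Lemma 5.** *There is $c_1\in(0,\frac1{20}]$ with the following property. If $\log^2n\le\beta\le n$ and $G=\sum_{m,k,l}c_{mkl}s_m^\beta s_k^\beta s_l^\beta$ with $|c_{mkl}|\le1$, then*

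$$|EG(Y)-EG(\mu+Z)|\le C\beta^2n^{-c_1}.$$

*Since $\sum_m s_m^\beta=1$, this includes quadratic forms in $s^\beta$ with bounded coefficients.*

**Proof.** Let $Y^t=\mu+\sqrt t(Y-\mu)+\sqrt{1-t}\,Z$. By (6), any smooth $G$ with bounded derivatives satisfies

$$\frac d{dt}EG(Y^t)=\frac12\sum_{m,k}E\big[\partial_m\partial_kG(Y^t)(\Gamma_{mk}-1_{m=k})\big],\tag{14}$$

where $\Gamma_{mk}=\langle g_m+Q_m\xi,\;g_k+2Q_k\xi\rangle$. Lemma 4(a) and $\|Q_mQ_k\|_{HS}=O(\epsilon)$ give $\Gamma_{mk}=\mathrm{Cov}(Y_m,Y_k)+O_\prec(\epsilon)$.

Fix a small $\eta>0$, and call a pair *near* if $0<|m-k|<n^\eta$. By Lemma 4(c), $\Gamma_{mk}-1_{m=k}$ is $O_\prec(1)$ for near pairs and $O_\prec(n^{-\eta})$ for all others. The function $G$ of the lemma satisfies

$$|\partial_m\partial_kG|\le C\beta^2(s_m^\beta s_k^\beta+1_{m=k}s_m^\beta).$$

It therefore suffices to prove, uniformly in $t$, that

$$E\sum_{\rm near}s_m^\beta(Y^t)s_k^\beta(Y^t)\prec n^{-\eta}.\tag{15}$$

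Put $a_\eta^2=(0.3-4\eta)\log n$. Choose a set $\mathcal W'$ without near pairs, of size $\asymp n^{3/20-\eta}$, on which $\mu_m=O(1)$. The event $\max_{\mathcal W'}(\mu+Z)\le a_\eta+3$ is negligible. Apply (14) on $[0,t]$ to

$$\theta_0\Big(\frac1{\log n}\log\sum_{m\in\mathcal W'}n^{y_m}-a_\eta\Big),$$

where $\theta_0$ is smooth and $1_{(-\infty,2]}\le\theta_0\le1_{(-\infty,3]}$. The absolute values of the second derivatives of this function sum to $O(\log n)$. Hence

$$P(\max_mY_m^t\le a_\eta+1)\prec n^{-\eta}.$$

By Lemma 4(b), $\mathrm{Var}(Y_m^t-Y_k^t)\ge c$ for $m\ne k$. So $\mathrm{Var}(Y_m^t+Y_k^t)\le4-c'$, with $c'>0$ independent of $\eta$. Then (8) gives

$$P(Y_m^t+Y_k^t>2a_\eta)\le n^{-(0.6-8\eta)/(4-c')+o(1)}.$$

There are $n^{0.15+\eta+o(1)}$ near pairs. For small $\eta$, the sum of these probabilities over near pairs is $O(n^{-\eta})$.

Outside the events just estimated, one member of each near pair is at least $1$ below the maximum, so its weight is at most $e^{-\beta}$. This proves (15), and we take $c_1=\eta/2$. ∎

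From now on let $\beta=n^{c_1/7}$ and $s_m^\gamma=s_m^\gamma(Y)$. Put

$$\Xi=\sum_{m,k,l\ \rm distinct}s_m^\beta s_k^\beta s_l^\beta.$$

The next lemma controls near ties for the maximum, at scales much finer than Lemma 5 can reach.

**Lemma 6.** *Uniformly for $1\le\gamma\le\gamma'\le n$,*

$$\gamma E\sum_{m\ne k}s_m^\gamma s_k^\gamma\prec1,\qquad\gamma E\Big[\Xi\sum_{m\ne k}s_m^\gamma s_k^\gamma\Big]\prec\frac1\beta,\qquad E\sum_m|s_m^\gamma-s_m^{\gamma'}|\prec\frac1\gamma.$$

**Proof.** We first show that $E\Xi\prec\beta^{-2}$. By Lemma 5 we may replace $Y$ by $\mu+Z$ for this purpose. Writing $s=s^\beta(\mu+Z)$, integration by parts gives

$$\beta E\sum_{m\ne k}s_ms_k=E\sum_mZ_ms_m\prec1,\qquad2\beta E\,\Xi(\mu+Z)=E\sum_{m\ne k}(Z_m+Z_k)s_ms_k\prec\beta^{-1}.$$

Next, Lemma 4(a) gives

$$\partial_{g_m}s_m^\gamma=\gamma\sum_{k\ne m}s_m^\gamma s_k^\gamma\big(\kappa_{mk}+O_\prec(\epsilon)\big).\tag{16}$$

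For $G=1$ or $G=\Xi$, Lemma 4(b) and (6) now yield, up to a negligible term,

$$\frac c2\,\gamma E\Big[G\sum_{m\ne k}s_m^\gamma s_k^\gamma\Big]\le E\sum_mG\,\partial_{g_m}s_m^\gamma=E\sum_ms_m^\gamma\big(G\,\xi(g_m)-\partial_{g_m}G\big).$$

Since $\partial_{g_m}\Xi\prec\beta\Xi$, the first two bounds follow.

Finally, the $\ell^1$ distance from $s^\gamma$ to the unit vector at a maximizer of $Y$ is $2(1-\max_ms_m^\gamma)$. This is at most $2\sum_{m\ne k}s_m^\gamma s_k^\gamma$, which gives the third bound. ∎

## 4. Proofs

**Proof of Theorem 1.** We first show that, uniformly in $u$,

$$E\sum_{m\in\mathcal W}s_m^{\gamma_1}\,1\{\xi(w_m)\le u\}=\Phi(u)-\lambda_{\mathbf n}(x)u\Phi'(u)+o(\epsilon a).\tag{17}$$

Note that $\lambda_{\mathbf n}(x)=\epsilon af(x)\Psi(x)/\tau$.

*Step 1: an exact identity.* Let $\chi$ be the bounded solution of Stein's equation

$$\chi'(s)-s\chi(s)=1\{s\le u\}-\Phi(u).$$

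It satisfies $|\chi|\le1$ and $|\chi'|\le1$ [21, Lemma 2.3]. Multiplying the equation by $s^2-1$ and integrating against the normal law gives $E\chi'(\xi(w_m))=\frac12u\Phi'(u)$. Define

$$J_{mk}=\epsilon^{-1}\chi(\xi(w_m))\,\partial_{w_m}(Y_m-Y_k)=\chi(\xi(w_m))\{q_{mk}+\xi(h_{mk})\},$$

where $q_{mk}=\epsilon^{-1}\langle g_m-g_k,w_m\rangle$ and $h_{mk}=2\epsilon^{-1}(Q_m-Q_k)w_m$. By Lemma 4, $q_{mk}=o(1)$ and $\|h_{mk}\|=O(1)$.

Apply (6) with $h=w_m$ and $G=s_m^\gamma\chi(\xi(w_m))$, and sum over $m$. This gives

$$E\sum_ms_m^\gamma1\{\xi(w_m)\le u\}-\Phi(u)=-\epsilon\,\Theta(\gamma),\qquad\Theta(\gamma)=\gamma\sum_{m\ne k}E[s_m^\gamma s_k^\gamma J_{mk}].\tag{18}$$

*Step 2: lowering $\gamma$.* We claim that

$$\Theta(\gamma_1)-\Theta(\beta^2)\prec\beta^{-1}.\tag{19}$$

Put

$$V_m=\sum_{l\ne m}\frac{s_l^\beta}{1-s_m^\beta}\,\frac{J_{ml}}{\kappa_{ml}}.$$

The first factors are the weights $s^\beta$ on $\mathcal W\setminus\{m\}$. Since $J_{ml}\prec1$ and $\partial_{g_m}J_{ml}\prec1$, we have $V_m\prec1$ and $\partial_{g_m}V_m\prec\beta$. For $k\ne m$,

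$$\kappa_{mk}V_m-J_{mk}\prec\frac{1-s_m^\beta-s_k^\beta}{1-s_m^\beta}.\tag{20}$$

Let $\gamma\in\{\beta^2,\gamma_1\}$. If $Y_m$ or $Y_k$ is below $\max Y-1/\beta$, then $s_m^\gamma s_k^\gamma\le e^{-\beta}$, which is negligible. Otherwise $s_m^\beta,s_k^\beta\ge s^*/e$, where $s^*=\max_ls_l^\beta$. In that case the right side of (20) is at most $C\Xi$, for the following reasons.

- If $s^*\le\frac14$, then $\Xi\ge\frac34\cdot\frac12$.
- If $s^*>\frac14$, then $s_m^\beta,s_k^\beta\ge1/(4e)$. Moreover $1-s_m^\beta\ge s_k^\beta$ and $\Xi\ge s_m^\beta s_k^\beta(1-s_m^\beta-s_k^\beta)$.

By (16), Lemma 6 and (6), it follows that

$$\Theta(\gamma)=E\sum_mV_m\,\partial_{g_m}s_m^\gamma+O_\prec(\beta^{-1})=E\sum_ms_m^\gamma\big(V_m\xi(g_m)-\partial_{g_m}V_m\big)+O_\prec(\beta^{-1}).$$

The bracket does not depend on $\gamma$ and is $O_\prec(\beta)$. The last bound of Lemma 6 therefore proves (19).

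*Step 3: evaluation at $\gamma=\beta^2$.* The derivative $\nabla J_{mk}$ is a combination of $w_m$ and $h_{mk}$ with coefficients $O_\prec(1)$. For either of these two vectors $h$, Lemma 4(a) and (d) give $\partial_hY_l\prec\epsilon$ for all $l$. Hence $\partial_h(s_m^\gamma s_k^\gamma)\prec\gamma\epsilon\,s_m^\gamma s_k^\gamma$. By (7),

$$\gamma\sum_{m\ne k}|\mathrm{Cov}(s_m^\gamma s_k^\gamma,J_{mk})|\prec\gamma^2\epsilon,$$

and this is polynomially small.

The numbers $EJ_{mk}$ are bounded, and $\gamma^3n^{-c_1}=\beta^{-1}$. So Lemma 5 gives

$$\Theta(\beta^2)=\sum_{m\ne k}\pi_{mk}EJ_{mk}+o(1),\qquad\pi_{mk}=\gamma E[s_m^\gamma(\mu+Z)s_k^\gamma(\mu+Z)].\tag{21}$$

By (6) and Lemma 4(e), uniformly in $m,k,u$,

$$EJ_{mk}=u\Phi'(u)\,\frac{f(x)}\tau\,\varrho((k-m)x)\Big\{5-\frac2{v(mx)}\Big\}+o(1).\tag{22}$$

Next we compute the total mass of $\pi$. Integration by parts gives

$$\sum_{m\ne k}\pi_{mk}=E\sum_mZ_ms_m^\gamma(\mu+Z).$$

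This is at most $E\max Z_m\le(1+o(1))a$. Since $\max\mu\le o(1)$, it is at least

$$E\max_m(\mu_m+Z_m)-\gamma^{-1}\log|\mathcal W|-o(1).$$

As $\mu_m=O(1)$ for $\asymp n^{3/20}$ indices, this lower bound is $(1-o(1))a$. So $\sum\pi_{mk}\sim a$.

Fix $p$ and cut $\mathcal W$ into blocks of consecutive integers, with lengths between $p$ and $2p$. Replace $\mu$ on each block by its first value there. This changes $\mu$ by $O_\prec(\epsilon)$, and hence each $\pi_{mk}$ by a factor $1+o(1)$, uniformly.

After the replacement, exchangeability makes $\pi_{mk}$ constant on the off-diagonal pairs in any product of two blocks. The average of $\varrho((k-m)x)\{5-2/v(mx)\}$ over those pairs tends to $\Psi(x)$ as $p\to\infty$, uniformly in the positions of the blocks. To see this, average first over $k$ and then over $m$, using periodicity or the uniform form of Weyl's theorem.

Letting $n\to\infty$ and then $p\to\infty$ in (21) and (22), we get

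$$\Theta(\beta^2)=a\,u\Phi'(u)f(x)\Psi(x)/\tau+o(a).$$

Together with (18) and (19), this proves (17).

*Step 4: return to the sample.* Let $s_m(\cdot)$ be the weights of Lemma 3. By (10), the sum $\sum_{m\notin\mathcal W}s_m(\nu)$ has negligible mean, and on $\mathcal W$ we may replace $s_m(\nu)$ by $s_m^{\gamma_1}$. Lemma 6 gives $E[1-\sum_ms_m(\nu)^2]\prec\epsilon^{5/4}$. By Lemma 3, applied to $\sum s_m^2$ and to $\theta\equiv1$,

$$E\Big[1-\sum_{m\in\mathcal M}s_m(\nu_n)^2\Big]+E\sum_{m\notin\mathcal W}s_m(\nu_n)=O(\epsilon).\tag{23}$$

By Lemma 2, outside a negligible event $\hat m$ maximizes $U_m(\nu_n)$ to within $1/\gamma_1$. Then $s_{\hat m}(\nu_n)\ge e^{-1}\max_ms_m(\nu_n)$, and consequently

$$1-s_{\hat m}(\nu_n)\le4\Big(1-\sum_ms_m(\nu_n)^2\Big).$$

This is immediate if $\hat m$ has the largest weight. Otherwise the largest weight is at most $e/(e+1)$, and the right side exceeds $1$.

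Let $\theta$ be as in Lemma 3, with $0\le\theta\le1$. By (23) and Lemma 3,

$$E\theta(S_{\hat m}(x))=E\sum_{m\in\mathcal W}s_m(\nu_n)\theta(S_m(x))+O(\epsilon)=E\sum_{m\in\mathcal W}s_m^{\gamma_1}\theta(\nu(w_m^0))+O(\epsilon).$$

Choose $\theta$ first between $1_{(-\infty,u]}$ and $1_{(-\infty,u+\epsilon]}$, and then between $1_{(-\infty,u-2\epsilon]}$ and $1_{(-\infty,u-\epsilon]}$. By (9), $\nu(w_m^0)-\xi(w_m)\prec\epsilon^2$. Thus, up to $O(\epsilon)$, the probability $P(S_{\hat m}(x)<u)$ lies between the values of the left side of (17) at $u-3\epsilon$ and $u+3\epsilon$. The functions $\Phi$ and $u\Phi'(u)$ are Lipschitz, and $\epsilon=o(\epsilon a)$. This proves (3). ∎

**Proof of Corollary 1.** We have $5-2/v\ge1$, and $\varrho>0$ off the integers. Hence $\Psi(x)>0$ for non-integer $x$. For irrational $x$, the two averages in $\Psi(x)$ tend to

$$\int_0^1\varrho=\frac{13}{288},\qquad\int_0^1\Big(5-\frac2v\Big)=5-\pi.$$

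The assertion follows from (3) and $\sup_u|u\Phi'(u)|=(2\pi e)^{-1/2}$. ∎

**Proof of Corollary 2.** By Lemma 1 and the bias expansion in the proof of Lemma 2, $S_m(x)\prec1$ and $f_{\mathbf n,m}(x)-f(x)\prec n^{-2/5}$ on $\mathcal M$. Replacing $f(x)$ by $f_{\mathbf n,\hat m}(x)$ in the denominator therefore changes $S_{\hat m}(x)$ by $O_\prec(n^{-2/5})$. Apply (3) at the points $\pm z\pm\epsilon$. ∎

## 5. Conclusion

Under (B1)-(B3), cross-validation over the widths $1/m$, $m\in\mathcal M$, multiplies the spread of the standardized frequency polygon by $1+\lambda_{\mathbf n}(x)$, to first order. At non-integer points of positive density, the rate of asymptotic normality is exactly $\hat{\mathbf n}^{-1/10}(\log\hat{\mathbf n})^{1/2}$, and normal confidence intervals for $\bar f_{\hat m}(x)$ undercover by an amount of this order. The conclusion is the same for independent data and for dependent fields in every dimension. Hence no version of (2) that covers this estimate of the optimal bin width can attain the rate $O(\hat{\mathbf n}^{-1/10})$.

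## References

[1] Scott, D.W. (1985) Frequency Polygons: Theory and Application. *Journal of the American Statistical Association*, **80**, 348-354.

[2] Carbon, M., Francq, C. and Tran, L.T. (2010) Asymptotic Normality of Frequency Polygons for Random Fields. *Journal of Statistical Planning and Inference*, **140**, 502-514.

[3] El Machkouri, M. (2013) On the Asymptotic Normality of Frequency Polygons for Strongly Mixing Spatial Processes. *Statistical Inference for Stochastic Processes*, **16**, 193-206.

[4] Yang, S.C., Yang, X., Xing, G.D. and Li, Y.M. (2018) The Rate of Asymptotic Normality of Frequency Polygon Density Estimation for Spatial Random Fields. *Open Journal of Statistics*, **8**, 962-973.

[5] Rudemo, M. (1982) Empirical Choice of Histograms and Kernel Density Estimators. *Scandinavian Journal of Statistics*, **9**, 65-78.

[6] Bowman, A.W. (1984) An Alternative Method of Cross-Validation for the Smoothing of Density Estimates. *Biometrika*, **71**, 353-360.

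[7] Stone, C.J. (1985) An Asymptotically Optimal Histogram Selection Rule. *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 513-520.

[8] Scott, D.W. and Terrell, G.R. (1987) Biased and Unbiased Cross-Validation in Density Estimation. *Journal of the American Statistical Association*, **82**, 1131-1146.

[9] Hart, J.D. and Vieu, P. (1990) Data-Driven Bandwidth Choice for Density Estimation Based on Dependent Data. *Annals of Statistics*, **18**, 873-890.

[10] Hall, P. and Marron, J.S. (1987) Extent to Which Least-Squares Cross-Validation Minimises Integrated Square Error in Nonparametric Density Estimation. *Probability Theory and Related Fields*, **74**, 567-581.

[11] Maillard, G. (2021) Local Asymptotics of Cross-Validation in Least-Squares Density Estimation. arXiv:2106.09962.

[12] Hall, P. and Kang, K.-H. (2001) Bootstrapping Nonparametric Density Estimators with Empirically Chosen Bandwidths. *Annals of Statistics*, **29**, 1443-1468.

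[13] Liu, T. and Austern, M. (2022) Wasserstein-p Bounds in the Central Limit Theorem under Weak Dependence. arXiv:2209.09377.

[14] Jirak, M. (2026) Optimal Nonuniform Berry-Esseen Bound with Sharp Weak Dependence. arXiv:2612.00524.

[15] Chatterjee, S. (2005) An Error Bound in the Sudakov-Fernique Inequality. arXiv:math/0510424.

[16] Chernozhukov, V., Chetverikov, D. and Kato, K. (2013) Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors. *Annals of Statistics*, **41**, 2786-2819.

[17] Koike, Y. (2019) Gaussian Approximation of Maxima of Wiener Functionals and Its Application to High-Frequency Data. *Annals of Statistics*, **47**, 1663-1687.

[18] Nourdin, I. and Peccati, G. (2012) *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

[19] Röllin, A. (2013) Stein's Method in High Dimensions with Applications. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **49**, 529-549.

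[20] Berman, S.M. (1964) Limit Theorems for the Maximum Term in Stationary Sequences. *Annals of Mathematical Statistics*, **35**, 502-516.

[21] Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. (2011) *Normal Approximation by Stein's Method*. Springer.
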